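# On Learning the Power Law of a Partial Correlation Network from a Fixed Number of Observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the Gaussian model of Barigozzi, Brownlees, and Lugosi, in which $n$ variables have concentration matrix $\sigma^{-2}(I+\phi L)$ and $L$ is the Laplacian of an unobserved Chung-Lu graph. The expected degrees are at most $n^\alpha$, with $\alpha<1/2$. Their tail follows a power law with exponent $\beta>2$ and second-order index $\rho\in(0,1]$. We determine how accurately $\beta$ can be estimated from a *fixed* number $T$ of independent observations as $n$ grows. Put $\tau=\max\{\beta-1,\,2(\beta-1)-T/2\}$. If $\alpha(2\rho+\tau)>1$, the minimax rate is $n^{-\rho/(2\rho+\tau)}$, up to a factor $\sqrt{\log n}$ when $T=2(\beta-1)$. Thus one observation gives a polynomial rate. For $\beta\in(2,3)$, four observations give the best rate available to someone who sees the whole network, although only a vanishing fraction of the edges can be recovered. We also show that one observation suffices to estimate $\sigma$, $\phi$, the degree distribution and the eigenvalue distribution of the concentration matrix consistently. This requires only that the expected degrees, still at most $n^\alpha$, have a limiting distribution, and that they and the parameters obey known bounds.

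**Keywords:** Partial Correlation Networks, Random Graphs, Tail Index, Minimax Rates

**JEL:** C13, C14, C55

## 1 Introduction

Many questions about an economic network depend on how unevenly its links are spread rather than on who is linked to whom. The usual summary of this unevenness is the power-law exponent of the degree distribution (see, for instance, Acemoglu *et al.*, 2012). When links are not observed, the exponent has to be inferred from a panel of outcomes. If the network changes over time, that panel has to be short.

Barigozzi, Brownlees, and Lugosi (2017) proposed a Gaussian model whose partial correlation network is a power-law random graph. They proved that the top eigenvalues of the concentration matrix track the top degrees, and they suggested that the exponent could be learned without learning the network. To this end they fitted a power law to estimated eigenvalues, using more time periods $T$ than variables $n$. Their theorem concerns population eigenvalues. It does not say how many observations the task requires, or how much is lost because the network is hidden.

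The aim of this paper is to answer both questions. We keep their model, including the bound $n^\alpha$, $\alpha<1/2$, on the expected degrees. We leave the bulk of the degree distribution unspecified and ask only that the power law hold at degree $y$ up to a relative error of order $y^{-\rho}$ and sampling fluctuations, where $0<\rho\le1$.

Our main contribution is the minimax rate for the exponent $\beta$ for every fixed $T$. Provided that the cutoff $n^\alpha$ is high enough ($\alpha\ge1/3$ suffices when $\rho=1$), the rate is

$$
n^{-\rho/(2\rho+2(\beta-1)-T/2)}\ \text{ if } T<2(\beta-1),\qquad\qquad n^{-\rho/(2\rho+\beta-1)}\ \text{ if } T>2(\beta-1).
$$

At $T=2(\beta-1)$ our bounds differ by a factor $\sqrt{\log n}$. The second rate cannot be improved even if the network is revealed. In the empirically relevant range $\beta\in(2,3)$, four observations are therefore as good as the network itself, as far as rates are concerned. The estimator is explicit, runs in linear time, and uses no eigenvalues.

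A second result concerns the whole distribution. Suppose that the expected degrees have a limiting distribution and a bounded moment of order greater than one, and that the parameters lie in a known compact set. Then a single observation consistently estimates the parameters, the degree distribution and the eigenvalue distribution of the concentration matrix.

This work is related to three strands of literature. The first is on learning graphical models. It covers power-law graphs (Tandon and Ravikumar, 2013), nonnegative partial correlations and free fields (Kelner *et al.*, 2020; Soloff *et al.*, 2020; Ghosh *et al.*, 2023), hubs (Sánchez Gómez *et al.*, 2025) and general covariance spectra (Kong and Valiant, 2017). The guarantees in these papers need $T$ to grow with $n$. The second is on tail indices. Our rate for $T>2(\beta-1)$ is that of Hall and Welsh (1984) for directly observed data, and our estimator has the ratio form used by Carpentier and Kim (2015). Cirkovic *et al.* (2024) treat the degrees of an observed graph. Breiman (1965) describes when multiplicative noise preserves a power tail, and Belomestny and Goldenshluger (2020) estimate densities under such noise from independent data. The third strand identifies social interactions from variances (Graham, 2008) or from many small networks with unobserved links (Lewbel *et al.*, 2023). We know of no earlier result on estimating the exponent of a latent graphical model with bounded $T$.

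Section 2 contains the model, the theorems and their proofs. Section 3 concludes, and auxiliary propositions are collected in the Appendix.

## 2 Framework

### 2.1 Partial Correlation Network Model

Let $\mathcal N=(\mathcal V,\mathcal E)$ be a simple graph on $\mathcal V=\{1,\dots,n\}$, with degrees $D_i$, degree matrix $D$ and Laplacian $L$. For nonnegative weights $w=(w_1,\dots,w_n)$ we write $w(U)=\sum_{i\in U}w_i$ and $\ell=w(\mathcal V)$.

**Definition 1.** (PARTIAL CORRELATION NETWORK MODEL) *Given $w$, each pair $\{i,j\}$ is an edge independently with probability $p_{ij}=\min\{1,w_iw_j/\ell\}$, where $0/0=0$ (Chung and Lu, 2006). Given $w$ and $\mathcal N$, the data are $T$ independent centered Gaussian vectors with concentration matrix*

$$
K=\Sigma^{-1}=\sigma^{-2}(I+\phi L),\qquad \sigma,\phi>0 .
$$

*The vector $Y_i\in\mathbb R^T$ collects the $T$ values of variable $i$. Only $Y_1,\dots,Y_n$ are observed.*

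We call $X_i=\sigma^2/\Sigma_{ii}$ the *effective degree* of vertex $i$. In electrical terms it is the conductance from $i$ to the ground (Lyons and Peres, 2016). Proposition 1 in the Appendix shows that, in every graph,

$$
1+aD_i\le X_i\le1+\phi D_i,\qquad a=\frac{\phi}{1+\phi}. \tag{1}
$$

Hubs therefore have small variances. All our estimators rest on this fact.

Throughout, $\alpha\in(0,1/2)$, $\rho\in(0,1]$, $B\ge4$ and $T\ge1$ are fixed, and $n$ is large. The letters $C,c$ denote positive constants that do not depend on $n$. A weight vector $w\in[0,n^\alpha]^n$ is *regular with constant $B'$* if

$$
\ell\ge n/B'\qquad\text{and}\qquad\sum_iw_i^{1+1/B'}\le B'n .
$$

For regular weights, $\ell\le Cn$ and $\max p_{ij}\le Cn^{2\alpha-1}\to0$.

### 2.2 Learning the Power Law

Write $\gamma=\beta-1$ and $N(y)=\#\{i:w_i>y\}$.

**Definition 2.** (POWER-LAW CLASS) *For $\beta>2$, a deterministic or random weight vector $w\in[0,n^\alpha]^n$ belongs to $\mathcal P_n(\beta)$ if, for some $c_0\in[1/B,B]$ and all $y\in[1,n^\alpha]$,*

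$$
\mathbb E\left|N(y)-c_0n\,(y^{-\gamma}-n^{-\alpha\gamma})\right|\le B\left(ny^{-\gamma-\rho}+\sqrt{ny^{-\gamma}}\right). \tag{2}
$$

For large $B$, the class contains the weights in Theorem 1 of Barigozzi *et al.* (2017). It also contains independent draws from a law with tail $c_0y^{-\gamma}(1+O(y^{-\rho}))$, conditioned to be at most $n^\alpha$.

To define the estimator, fix an integer $m$, let $(z)_k=z(z+1)\cdots(z+k-1)$, and put

$$
f(s)=e^{-s}\sum_{k=0}^m(-1)^k\binom mk\frac{s^{m+k}}{(T/2)_{m+k}},\qquad
\widehat N(x)=\sum_{i=1}^nf\!\left(\frac{x|Y_i|^2}{2}\right),\qquad
\widehat\beta(x)=1+\log_2\frac{\widehat N(x)}{\widehat N(2x)} .
$$

We project $\widehat\beta(x)$ onto a compact interval $J\subset(2,\infty)$ known to contain $\beta$, and choose any point of $J$ if the logarithm is undefined. The relevant rates are

$$
r_n(\beta)=n^{-\rho/(2\rho+\tau(\beta))},\qquad r_n^*(\beta)=n^{-\rho/(2\rho+\gamma)},\qquad\text{where }\tau(\beta)=\max\{\gamma,\,2\gamma-T/2\}.
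$$

**Theorem 1.** *Suppose that $\alpha(2\rho+\tau(\beta))>1$ for all $\beta\in J$ and that $1+T/2\notin J$. There are an integer $m$ and a data-driven level $\widehat x$, chosen with knowledge of $(T,\alpha,\rho,J)$ only, such that*

$$
\lim_{t\to\infty}\ \limsup_{n\to\infty}\ \sup\ \mathbb P\left(|\widehat\beta(\widehat x)-\beta|>t\,r_n(\beta)\right)=0 .
$$

*The supremum is over $\beta\in J$, $w\in\mathcal P_n(\beta)$ and $\sigma,\phi\in[1/B,B]$. If $1+T/2\in J$, the same holds with $r_n(\beta)\sqrt{\log n}$ in place of $r_n(\beta)$.*

**Theorem 2.** *Fix $\beta>2$ and known $\sigma,\phi>0$. There is $\eta>0$ such that, for all large $n$, some weights in $\mathcal P_n(\beta)$ and some weights in $\mathcal P_n(\beta-\eta r_n(\beta))$ generate laws of the data at total variation distance at most $1/2$. Under one of the two, any estimator therefore errs by at least $\eta r_n(\beta)/2$ with probability at least $1/4$. If $w$ and $\mathcal N$ are observed as well, the same holds with $r_n^*$ in place of $r_n$.*

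The next result needs no power law.

**Theorem 3.** *Let $T=1$ and $\sigma,\phi\in[1/B,B]$. Suppose that the weights are deterministic and regular with constant $B$, and that their empirical distribution converges weakly to a law $F$. Then an estimator that depends only on the data and $B$ converges in probability to $(\sigma,\phi,F)$, with the weak topology for $F$. The empirical distributions of the degrees and of the eigenvalues of $K$ converge weakly in probability to limits that are continuous in $(\sigma,\phi,F)$. Hence they too are consistently estimated.*

Four comments may help in reading these results.

First, the threshold $T=2\gamma$ has a simple explanation. A vertex of small degree has $|Y_i|^2\le1/x$ with probability of order $x^{-T/2}$. The $nx^{-\gamma}$ hubs of degree about $x$ are thus mixed with $nx^{-T/2}$ vertices that resemble them by chance. The function $f$ cancels the mean contribution of the latter, but their fluctuations remain, and these dominate when $T<2\gamma$. For $\beta=11/4$ and $\rho=1$, the rates for $T=1,2,3$ are $n^{-1/5}$, $n^{-2/9}$ and $n^{-1/4}$. For $T\ge4$, and with the network observed, the rate is $n^{-4/15}$.

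Second, the network itself remains unknown. By Proposition 5, a list of $O(n)$ candidate links contains on average only $O(n/\log n)$ true edges.

Third, the condition on $\alpha$ says that the best level $x$ lies below the cutoff. When it fails, equation (6) below with $x=n^{\alpha-\delta}$ gives the rate $n^{-\rho(\alpha-\delta)}$ for any small $\delta>0$. The construction of Section 2.4 with $d=n^\alpha$ shows that $n^{-\rho\alpha}$ cannot be beaten.

Fourth, let $R$ be the correlation matrix of the system. Inequality (1) and $L\preceq2D$ give $R\succeq I/(2+2\phi)$, and Proposition 2 gives $\|R\|\le C$ with high probability. The diverging eigenvalues of $K$ thus reflect the small variances of the hubs, and they disappear when the variables are standardized.

We now outline the proofs. For Theorem 1 we show that $X_i$ behaves like a common multiple of $w_i$, with bounded bias and variance of order $1+w_i$. The unknown multiple cancels in the ratio. For Theorem 2 the difficulty is that changing a hub changes the law of all its neighbors, and of their neighbors in turn. We replace hubs one at a time by links to the ground, and then make the numbers of such links Poisson. After that only the total weight of the hubs matters. For Theorem 3 we show that the recursion for conductances on a random tree can be inverted.

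### 2.3 Proof of Theorem 1

A change of $\sigma$ multiplies $x$ by a bounded factor, so we take $\sigma=1$. Choose $\delta>0$ with $2\delta\le1/(2\rho+\tau)\le\alpha-\delta$ on $J$, and an integer $m\ge\max\{1/\delta,\,1+\max J\}$. We first treat deterministic levels with $1\le x\le Cn^{\alpha-\delta}$ and $x^\gamma\le Cn$. All bounds are uniform over the parameters in the theorem.

*The weights.* By (2), $\mathbb EN(y)\le C(ny^{-\gamma}+1)$ on $[1,n^\alpha]$. Hence $\mathbb E\sum_iw_i^s\le Cn$ for a fixed $s\in(1,2)$ smaller than $\min J-1$. For fixed $y$, Markov's inequality and (2) give $\mathbb P(N(y)<c_0ny^{-\gamma}/2)\le Cy^{-\rho}+o(1)$. So $w$ is regular with probability as close to one as we wish, once $B'$ is large. We work on this event.

Define $M_s(x)=\sum_i\min\{1,(1+w_i)/x\}^s$. The bound on $\mathbb EN(y)$ yields

$$
\mathbb EM_s(x)\le Cnx^{-s}\Big(1+\int_1^xy^{s-\gamma-1}dy\Big). \tag{3}
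$$

*The sampling error.* Given the network, $Q=x|Y_i|^2/2$ has a gamma law with shape $T/2$ and rate $u=X_i/x$. Thus $\mathbb E[Q^ke^{-Q}\mid\mathcal N]=(T/2)_k\,u^{T/2}(1+u)^{-T/2-k}$. The binomial theorem gives

$$
\mathbb E[f(Q)\mid\mathcal N]=\psi(u),\qquad\psi(u)=\frac{u^{m+T/2}}{(1+u)^{2m+T/2}} .
$$

The function $\psi$ is positive and satisfies

$$
|\psi(u)|+|u\psi'(u)|+|u^2\psi''(u)|\le C\omega(u),\qquad\omega(u)=\min\{u,1/u\}^m. \tag{4}
$$

Since $f(s)^2\le Ce^{-s}$, the conditional variance of $f(Q)$ is at most $C\min\{1,X_i/x\}^{T/2}$. By (1), all moments of $X_i/(1+w_i)$ given $w$ are bounded. Propositions 2 and 3 then give

$$
\widehat N(x)-\sum_i\psi(X_i/x)=O_P\Big(\sqrt{\mathbb EM_{T/2}(x)}\Big).
$$

By (3), this is $nx^{-\gamma}O_P(\sqrt{x^\tau/n})$ if $1+T/2\notin J$. Otherwise there is an extra factor of at most $\sqrt{\log n}$, which we leave implicit from now on.

*The network error.* By (3), $\mathbb EM_{m-1}(x)\le Cnx^{-\gamma}$. Proposition 4 provides $\kappa=\kappa(w,\phi)\in[a,\phi]$, not depending on $x$, such that

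$$
\sum_i\psi(X_i/x)-\sum_i\psi(\kappa w_i/x)=O_P\big(nx^{-\gamma-1}+\sqrt{nx^{-\gamma}}\big).
$$

*The main term.* For $y>0$ put $\Delta(y)=N(y)-c_0n(y^{-\gamma}-n^{-\alpha\gamma})$. As $\psi$ vanishes at zero and at infinity, integration by parts gives

$$
\sum_i\psi(\kappa w_i/x)=\int_0^\infty N(y)\frac\kappa x\psi'\Big(\frac{\kappa y}x\Big)dy
=A\,nx^{-\gamma}+O\Big(\int_0^\infty|\Delta(y)|\,\omega(y/x)\frac{dy}y\Big). \tag{5}
$$

Here $A=c_0\gamma\kappa^\gamma\int_0^\infty\psi(u)u^{-\gamma-1}du$ lies in $[c,C]$ and does not depend on $x$. The bound (2) extends trivially to $y<1$ with a larger constant. So the range $y\le n^\alpha$ contributes at most $C(nx^{-\gamma-\rho}+\sqrt{nx^{-\gamma}})$ to the expectation of the last integral. The range $y>n^\alpha$ contributes at most $Cn(x/n^\alpha)^m\le C$.

Combining the three estimates, we obtain

$$
\widehat N(x)=A\,nx^{-\gamma}\Big(1+O_P\big(x^{-\rho}+\sqrt{x^\tau/n}\big)\Big),
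\qquad
\widehat\beta(x)-\beta=O_P\big(x^{-\rho}+\sqrt{x^\tau/n}\big). \tag{6}
$$

*The level.* Let $\widetilde\beta=\widehat\beta(n^\delta)$, and let $\widehat x$ be the largest power of two not exceeding $n^{1/(2\rho+\tau(\widetilde\beta))}$. By (6), $\widetilde\beta-\beta=O_P(n^{-c})$. Put $x_*=n^{1/(2\rho+\tau(\beta))}$. With probability tending to one, $\widehat x$ is among the at most four powers of two in $[x_*/4,2x_*]$. Applying (6) to each of them proves the theorem. □

**Remark.** Theorem 1 allows for two features of return data. First, one may add an intercept and $k<T-1$ observed exogenous factors. The residual sums of squares then have the joint law of the $|Y_i|^2$ for $T-k-1$ observations. Second, one may multiply the $Y_i$ by i.i.d. volatilities $v_i\in[1/B,B]$ that are independent of everything else. The proof then applies to $\mathbb Ef(v_1^2\,\cdot)$ and $\mathbb E\psi(\cdot/v_1^2)$, and the volatilities add a variance of order at most $\mathbb EM_{T/2}(x)$.

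### 2.4 Proof of Theorem 2

Take $\sigma=1$. Let $d$ be a positive power of $n$, let $\eta\in(0,1)$, and put $\epsilon=\eta d^{-\rho}$. The constants $C,c$ below do not depend on $\eta$. Define, on $[1,n^\alpha]$ and zero elsewhere,

$$
g_0(y)=\tfrac12\gamma y^{-\gamma-1},\qquad g_1(y)=g_0(y)(y/d)^\epsilon .
$$

The tail integrals of $ng_0$ and $ng_1$ are exactly the centering terms in (2) for the exponents $\beta$ and $\beta-\epsilon$, with $c_0=1/2$ and $c_0=1/2+o(1)$. For $y\ge1$ and fixed $s\in[0,\gamma)$,

$$
\int_y^\infty(g_0-g_1)_+\le\epsilon\,y^{-\gamma}\log_+\frac dy\le\frac\eta\rho\,y^{-\gamma-\rho},
\qquad
\int y^s(g_1-g_0)_+\,dy\le C\epsilon d^{s-\gamma}. \tag{7}
$$

*Observed network.* Let $d=n^{1/(2\rho+\gamma)}$. Draw the weights independently, either with density $g_0$ or with density $\max\{g_0,g_1\}$, placing the remaining mass at zero. By (7) and the binomial variance formula, these weights lie in $\mathcal P_n(\beta)$ and $\mathcal P_n(\beta-\epsilon)$ when $\eta$ is small. The chi-square divergence for one weight is at most $C\epsilon^2d^{-\gamma}=C\eta^2/n$. So the two laws of $w$ are within $C\eta$ in total variation, and the same is true of the laws of $(w,\mathcal N,Y)$. This is the argument of Hall and Welsh (1984). It proves the last claim, and the whole theorem when $T\ge2\gamma$.

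From now on $T<2\gamma$ and $d=n^{1/(2\rho+2\gamma-T/2)}$. If $d\ge n^\alpha$, the two laws just described coincide and we are done. We therefore assume that $d/n^\alpha\to0$.

**Step 1: the two weight vectors.** To *discretize* a function $g\ge0$, take for each integer $1\le k\le n\int g$ the largest $y$ with $n\int_y^\infty g=k$. The number of resulting weights above $y$ is at most $n\int_y^\infty g$. It falls short of this by at most $\min\{1,n\int_y^\infty g\}$.

Let $w^1$ consist of the discretization of $g_0$ on a set $\mathcal U$, the discretization of $(g_1-g_0)_+$ on a set $\mathcal H$ of *hubs*, and zeros on the remaining set $\mathcal Z$. Then $|\mathcal Z|\ge n/4$. Obtain $w^0$ from $w^1$ by replacing each hub weight by the average hub weight.

Since $\epsilon nd^{-\gamma}=\eta d^{\rho+\gamma-T/2}\to\infty$, integration over $[2d,3d]$ shows that $|\mathcal H|\ge c\epsilon nd^{-\gamma}$. By (7), the average hub weight lies in $[d,Cd]$. For both vectors, all hub weights are at least $d$ and

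$$
\sum_{h\in\mathcal H}w_h^s\le C\epsilon nd^{s-\gamma},\qquad s\in\{0,1,T/4\}. \tag{8}
$$

For small $\eta$, (7) gives $w^1\in\mathcal P_n(\beta-\epsilon)$. Also $w^0\in\mathcal P_n(\beta)$, because its hubs affect $N(y)$ only for $y\le Cd$, where $|\mathcal H|\le C\eta ny^{-\gamma-\rho}$. Both vectors are regular, and they share the values of $\ell$ and of $w(\mathcal H)=o(n)$. Finally, we permute the labels uniformly at random, which does not affect (2).

We show that under either vector the law of the data is within $C\eta+o(1)$ of one and the same law. Taking $\eta$ small then proves the theorem.

**Step 2: detaching the hubs.** To *detach* a vertex is to replace its row and column of $K$ by those of the identity. Each of its neighbors keeps an extra $\phi$ on the diagonal, which we call a *pin*. We detach the hubs one at a time. We claim that detaching $h$ changes the law of the permuted data in total variation by at most

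$$
Cw_h^{T/4}n^{-1/2}. \tag{9}
$$

By (8), the total cost is then at most $C\epsilon n^{1/2}d^{T/4-\gamma}=C\eta$.

Let $\mathcal V'$ consist of $\mathcal U$ and the hubs that come after $h$. Condition on all edge indicators except those between $h$ and $\mathcal V'$. Let $K_0$ be the concentration matrix of the graph induced on $\mathcal V'$, including the pins left by earlier hubs, and put $\Sigma_0=K_0^{-1}$. At a cost of $Cn^{-10}$, we may assume that this graph is good in the sense of Proposition 2.

Let $S\subset\mathcal V'$ be the random set of neighbors of $h$, with indicator vector $1_S$ and diagonal indicator matrix $I_S$. Let $q_h$ be the number of pins at $h$, and put $b=1+\phi(|S|+q_h)$. Define three laws of the data, in each of which the coordinates not mentioned are independent standard normal:

- $P$ has concentration matrix $K_0$ on $\mathcal V'$.
- $P_S$ has concentration matrix $K_0+\phi I_S$ on $\mathcal V'$.
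- For $j\in\mathcal Z\cup\{h\}$, $P_{S,j}$ has concentration matrix $\begin{pmatrix}K_0+\phi I_S&-\phi1_S\\-\phi1_S^\top&b\end{pmatrix}$ on $\mathcal V'\cup\{j\}$.

Because the labels are permuted, it suffices to compare $\mathbb EP_{S,j}$ with $\mathbb EP_S$, where $j$ is uniform on $\mathcal Z\cup\{h\}$. We use the second moment method (Ingster and Suslina, 2003). Write $\langle\mu,\nu\rangle=\int\frac{d\mu}{dP}\frac{d\nu}{dP}\,dP$, and let $(S_1,j_1)$ and $(S_2,j_2)$ be independent copies of $(S,j)$, with corresponding values $b_1,b_2$. Then

$$
\|\mathbb E(P_{S,j}-P_S)\|_1^2\le\mathbb E\,\langle P_{S_1,j_1}-P_{S_1},\,P_{S_2,j_2}-P_{S_2}\rangle. \tag{10}
$$

For Gaussian laws with concentration matrices $A_1,A_2$, and a reference law with matrix $A_0$, the inner product equals

$$
\left(\frac{\det A_1\,\det A_2}{\det A_0\,\det(A_1+A_2-A_0)}\right)^{T/2}. \tag{11}
$$

It is finite in every case below, since $A_1,A_2\succeq A_0$.

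We control all terms by the overlap $\Gamma=1_{S_1}^\top\Sigma_01_{S_2}$. By Proposition 1, $\Sigma_0$ has nonnegative entries and row sums at most one, and adding pins decreases its entries. Put $\Sigma_{s,t}=(K_0+s\phi I_{S_1}+t\phi I_{S_2})^{-1}$ and $\Pi=\langle P_{S_1},P_{S_2}\rangle$. Differentiating the log-determinant in $s$ and $t$ gives

$$
\log\Pi=\frac{T\phi^2}2\int_0^1\!\!\int_0^1\sum_{i\in S_1,\,k\in S_2}(\Sigma_{s,t})_{ik}^2\,ds\,dt\le C\Gamma .
$$

*The case $j_1=j_2$.* In (11), factor each determinant into the block on $\mathcal V'$ and the Schur complement at $j_1$. The complement of $A_1$ is at most $b_1$. That of $A_1+A_2-A_0\succeq A_2$ is at least that of $A_2$. Hence $\langle P_{S_1,j_1},P_{S_2,j_1}\rangle\le\Pi b_1^{T/2}$. Dropping the negative cross terms, we bound the inner product in (10) by $2b_1^{T/2}e^{C\Gamma}$.

*The case $j_1\ne j_2$.* Integrate out the coordinates $j_1$ and $j_2$. For $k=1,2$, this replaces $P_{S_k,j_k}$ by the law with concentration matrix $K_0+\phi I_{S_k}-z_kz_k^\top$ on $\mathcal V'$, where $z_k=\phi1_{S_k}/\sqrt{b_k}$. Put

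$$
u_1=z_1^\top\Sigma_{1,0}z_1,\qquad u_2=z_2^\top\Sigma_{0,1}z_2,\qquad v_{kl}=z_k^\top\Sigma_{1,1}z_l,
$$

$$
\lambda_k=\Big(\frac{1-u_k}{1-v_{kk}}\Big)^{T/2},\qquad\theta=\frac{v_{12}^2}{(1-v_{11})(1-v_{22})}.
$$

By (11) and the matrix determinant lemma, the inner product in (10) equals

$$
\Pi\left[(1-\lambda_1)(1-\lambda_2)+\lambda_1\lambda_2\big((1-\theta)^{-T/2}-1\big)\right]. \tag{12}
$$

We have $z_kz_k^\top\preceq\phi I_{S_k}$ and $K_0\succeq I$. Therefore $z_1z_1^\top+z_2z_2^\top\preceq\frac{2\phi}{1+2\phi}\Sigma_{1,1}^{-1}$, so the $2\times2$ matrix $(v_{kl})$ has norm at most $2\phi/(1+2\phi)$. It follows that $1-v_{kk}\ge c$ and $1-\theta\ge c$. Also $v_{kk}\le u_k<1$, so $\lambda_k\in(0,1]$. The resolvent identity gives

$$
u_1-v_{11}=\frac{\phi^3}{b_1}\sum_{i\in S_2}(\Sigma_{1,0}1_{S_1})_i(\Sigma_{1,1}1_{S_1})_i\le\frac{\phi^3\Gamma}{b_1},
$$

and likewise $u_2-v_{22}\le\phi^3\Gamma/b_2$. Finally, $0\le v_{12}\le\phi^2\Gamma/\sqrt{b_1b_2}$. Hence (12) is at most

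$$
\frac{C\Gamma^2e^{C\Gamma}}{b_1b_2}\le\frac{C'(e^{C'\Gamma}-1)}{b_1b_2}.
$$

*Averaging.* Let $p=(p_{hi})_{i\in\mathcal V'}$. The entries of $\Sigma_01_{S_1}$ and of $\Sigma_0p$ lie in $[0,1]$. Averaging over $S_2$ and then over $S_1$, we get for each fixed $t>0$

$$
\mathbb Ee^{t\Gamma}\le\mathbb E\exp\big((e^t-1)\,p^\top\Sigma_01_{S_1}\big)\le\exp(C\,p^\top\Sigma_0p)\le1+\frac{Cw_h^2\log n}{n}.
$$

The last step uses Proposition 2 and $\alpha<1/2$. By Chernoff's bound, $b_1,b_2\ge cw_h$ outside an event of probability $2e^{-cd}$. By the Cauchy-Schwarz inequality, that event contributes at most $Ce^{-cd/2}$. Since $\mathbb P(j_1=j_2)\le4/n$, the right side of (10) is at most

$$
\frac{C\log n}{n}+\frac{C(w_h+q_h)^{T/2}}{n}.
$$

Now $w_h\ge d$ absorbs the logarithm, and $q_h$ is a sum of independent Bernoulli variables with mean at most $w_h$. Taking square roots and removing the conditioning proves (9).

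**Step 3: making the pins Poisson.** Once all hubs are detached, they affect the data only through the numbers $q_j$ of pins at the vertices $j\in\mathcal U$. Each $q_j$ is a sum of Bernoulli$(p_{hj})$ variables, independent of one another and of the graph on $\mathcal U$. Condition on this graph, assume that it is good, and let $P^q$ be the law of the data for a pin vector $q$.

For $t\in[0,1]$, form $q(t)$ by replacing each Bernoulli$(p_{hj})$ variable by the sum of independent Bernoulli$(tp_{hj})$ and Poisson$((1-t)p_{hj})$ variables. The generating function $G_{j,t}$ of $q_j(t)$ satisfies

$$
\partial_tG_{j,t}(z)=-G_{j,t}(z)(z-1)^2\sum_{h\in\mathcal H}\frac{tp_{hj}^2}{1+tp_{hj}(z-1)}
=G_{j,t}(z)(z-1)^2\sum_{k\ge0}c_{jk}z^k .
$$

Here $|c_{jk}|\le2\cdot3^{-k}\sum_hp_{hj}^2$, since $p_{hj}\le1/4$. Writing $q=q(t)$ and $e_j$ for the unit vectors, we obtain

$$
\partial_t\,\mathbb EP^{q}=\mathbb E\sum_j\sum_kc_{jk}\big(P^{q+(k+2)e_j}-2P^{q+(k+1)e_j}+P^{q+ke_j}\big). \tag{13}
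$$

Let $\Sigma$ be the covariance matrix under $P^q$. The density of $P^{q+se_j}$ with respect to $P^q$ is $(1+s\phi\Sigma_{jj})^{T/2}e^{-s\phi|Y_j|^2/2}$. For $s\ge0$, its second derivative in $s$ is at most $C(1+s)^{T/2}(\Sigma_{jj}+|Y_j|^2)^2$ in absolute value. So the signed measure inside the expectation in (13) has a density of the form $\sum_jf_j(Y_j)$. Each $f_j$ has mean zero and, by Proposition 2,

$$
\|f_j\|_{L^2(P^q)}\le C\Sigma_{jj}^2\sum_hp_{hj}^2=C(w_j\Sigma_{jj})^2\frac{\sum_hw_h^2}{\ell^2}\le Cn^{\alpha-1}\log^2n .
$$

By Propositions 2 and 3, the total variation norm of (13) is at most $Cn^{\alpha-1/2}\log^2n=o(1)$, uniformly in $t$.

At $t=0$ the $q_j$ are independent Poisson variables with means $w_jw(\mathcal H)/\ell$. These means are the same for $w^0$ and $w^1$, and so is the law of the graph on $\mathcal U$. This is the common law announced in Step 1. □

### 2.5 Proof of Theorem 3

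Let $\Theta$ be the set of triples $(\sigma,\phi,F)$ with $\sigma,\phi\in[1/B,B]$ and with $F$ a law on $[0,\infty)$ such that $\overline w=\int y\,dF\ge1/B$ and $\int y^{1+1/B}dF\le B$. This set is compact and contains the true parameter. The probabilities

$$
\pi_k=\int e^{-y}\frac{y^k}{k!}\,dF(y),\qquad\pi_k^*=\frac{(k+1)\pi_{k+1}}{\overline w}
$$

are continuous on $\Theta$, and $\pi_0,\pi_1>0$.

Consider the branching tree in which the root has offspring law $\pi$ and all other vertices have offspring law $\pi^*$. When the empirical weight distribution converges together with its mean, the Chung-Lu graph converges locally in probability to this tree (van der Hofstad, 2024, Chapter 3). That is, for each $r$, the fraction of vertices whose ball of radius $r$ has a given shape converges in probability to the probability of that shape in the tree.

*The limit of the effective degrees.* Suppose that the ball of radius $r$ around $i$ is a tree. In the variational formula (15) of the Appendix, discarding all terms that involve vertices outside the ball gives a lower bound on $X_i$. Imposing $v=0$ at distance $r$ and beyond gives an upper bound. Minimizing from the leaves inward, we find that both bounds have the form $1+\sum_u\xi_u$, summed over the children of $i$, where

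$$
\xi_u=g\Big(\sum_{u'\text{ child of }u}\xi_{u'}\Big),\qquad g(s)=\frac{\phi(1+s)}{1+\phi+s}.
$$

At depth $r$ we have $\xi_u=a$ for the lower bound and $\xi_u=\phi$ for the upper bound. Since $0\le sg'(s)/g(s)\le a<1$, the logarithms of the two bounds differ by at most $a^{r-1}\log(1+\phi)$.

On the branching tree, both recursions therefore converge to common limits $\xi_u$ and $X$. The law of $X$ is continuous on $\Theta$, and the empirical distribution of the $X_i$ converges to it in probability. Let $\mu$ be the law of $X-1$ and $\nu$ that of $\xi_u$. Writing $g_\#$ for the image under $g$, we have

$$
\mu=\sum_k\pi_k\nu^{*k},\qquad\mu^*=\sum_k\pi_k^*\nu^{*k},\qquad\nu=g_\#\mu^*,
$$

where the middle identity defines $\mu^*$.

*Identification.* We show that the law of $X/\sigma^2$ determines $(\sigma,\phi,F)$. The map $g$ is an increasing homeomorphism from $[0,\infty)$ onto $[a,\phi)$. So $\mu$ has an atom at zero, no mass in $(0,a)$, and an atom of mass $\pi_1\pi_0^*>0$ at $a$. The two smallest points in the support of $X/\sigma^2$ are thus $1/\sigma^2$ and $(1+a)/\sigma^2$. They determine $\sigma$ and $\phi$, and hence $\mu$.

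Put $\zeta=\sqrt{\overline w}\,\mu^*$, and define a linear map on finite signed measures by $(G\zeta)(ds)=s\,(g_\#\zeta)(ds)$. By symmetry, $s\,\nu^{*k}(ds)$ equals $k\,(s\nu)*\nu^{*(k-1)}$. Summing over $k$ gives

$$
s\,\mu(ds)=(G\zeta)*\zeta . \tag{14}
$$

Moreover, $\zeta(\{0\})^2=\mu(\{a\})>0$, and $\zeta$ has no mass in $(0,a)$.

Suppose that two parameters give the same $\phi$ and $\mu$, but that $\Delta=\zeta_1-\zeta_2\ne0$. The smallest point $t$ of the support of $\Delta$ is at least $a$. By (14),

$$
(G\Delta)*\zeta_1=-(G\zeta_2)*\Delta .
$$

On $[0,g(t)+a)$ the left side equals $\zeta_1(\{0\})\,G\Delta$, so its support contains $g(t)$. The right side vanishes on $[0,a+t)$. But $g(0)=a$ and $g'<1$, so $g(t)<a+t$. This is a contradiction.

Hence $\zeta$ is determined, and with it $\overline w$, $\mu^*$ and $\nu$. The Laplace transforms of $\mu$ and $\nu$ satisfy $\mathcal L_\mu(s)=\int e^{-y(1-\mathcal L_\nu(s))}dF(y)$. This gives the Laplace transform of $F$ on $[0,1)$, which determines $F$.

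*Estimation.* For $t\in[0,1]$ and $\vartheta\in\Theta$, let

$$
\widehat\Lambda(t)=\frac1n\sum_i\cos(tY_i),\qquad\Lambda_\vartheta(t)=\mathbb E\,e^{-t^2\sigma^2/(2X)}.
$$

Given the network, $\widehat\Lambda(t)$ has mean $n^{-1}\sum_ie^{-t^2\sigma^2/(2X_i)}$. By Propositions 2 and 3, its variance is $O(1/n)$ with high probability. So $\widehat\Lambda\to\Lambda_\vartheta$ in $L^2[0,1]$, in probability, where $\vartheta$ is the true parameter.

The function $\Lambda_\vartheta$ determines the law of $\sigma^2/X$. The map $\vartheta\mapsto\Lambda_\vartheta$ is therefore a continuous injection on a compact set, and its inverse is continuous. A measurable minimizer of $\|\widehat\Lambda-\Lambda_\vartheta\|_{L^2[0,1]}$ over $\Theta$ is consistent.

Finally, the degree distribution converges to $\pi$. For each $s>0$, $n^{-1}\operatorname{tr}(I+sL)^{-1}$ is the average of the $1/X_i$ computed with $\phi=s$. It thus converges in probability to a continuous function of $F$. These limits determine a Stieltjes transform, and $\mathbb E\operatorname{tr}L\le Cn$ gives tightness, uniformly over $\Theta$. So the eigenvalue distributions of $L$ and of $K$ converge to limits that are continuous on $\Theta$. □

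## 3 Conclusions

Barigozzi, Brownlees, and Lugosi suggested that the power-law exponent of a partial correlation network can be learned without learning the network. In their model, one observation is enough. When the cutoff on the expected degrees is not binding, hiding the network slows the optimal rate if $T<2(\beta-1)$ and leaves it unchanged if $T>2(\beta-1)$.

The results are asymptotic, and we have not assessed the estimators on simulated or real panels. They rely on Gaussianity and on the information in the marginal variances, so they do not apply to standardized series. The logarithmic factor at $T=2(\beta-1)$ and adaptation to an unknown $\rho$ remain open.

## References

Acemoglu, D., Carvalho, V., Ozdaglar, A., and Tahbaz-Salehi, A. (2012). The network origins of aggregate fluctuations. *Econometrica*, **80**, 1977–2016.

Barigozzi, M., Brownlees, C., and Lugosi, G. (2017). On the consequences of power-law behavior in partial correlation network models. Working paper. Revised as: Power-law partial correlation network models, *Electronic Journal of Statistics*, **12** (2018), 2905–2929.

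Belomestny, D. and Goldenshluger, A. (2020). Nonparametric density estimation from observations with multiplicative measurement errors. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, **56**, 36–67.

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Breiman, L. (1965). On some limit theorems similar to the arc-sin law. *Theory of Probability and Its Applications*, **10**, 323–331.

Carpentier, A. and Kim, A. K. H. (2015). Adaptive and minimax optimal estimation of the tail coefficient. *Statistica Sinica*, **25**, 1133–1144.

Chung, F. (1997). *Spectral Graph Theory*. American Mathematical Society.

Chung, F. and Lu, L. (2006). *Complex Graphs and Networks*. American Mathematical Society.

Cirkovic, D., Wang, T., and Cline, D. B. H. (2024). On tail inference in scale-free inhomogeneous random graphs. arXiv:2410.22703.

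Gebelein, H. (1941). Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. *Zeitschrift für Angewandte Mathematik und Mechanik*, **21**, 364–379.

Ghosh, S., Mukherjee, S. S., Tran, H.-S., and Gangopadhyay, U. (2023). Learning networks from Gaussian graphical models and Gaussian free fields. arXiv:2308.02344.

Graham, B. S. (2008). Identifying social interactions through conditional variance restrictions. *Econometrica*, **76**, 643–660.

Hall, P. and Welsh, A. H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. *The Annals of Statistics*, **12**, 1079–1084.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Kelner, J., Koehler, F., Meka, R., and Moitra, A. (2020). Learning some popular Gaussian graphical models without condition number bounds. *Advances in Neural Information Processing Systems*, **33**.

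Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. *The Annals of Statistics*, **45**, 2218–2247.

Lewbel, A., Qu, X., and Tang, X. (2023). Social networks with unobserved links. *Journal of Political Economy*, **131**, 898–946.

Lyons, R. and Peres, Y. (2016). *Probability on Trees and Networks*. Cambridge University Press.

Sánchez Gómez, J. Á., Mo, W., Zhao, J., and Liu, Y. (2025). Hub detection in Gaussian graphical models. arXiv:2505.23707.

Soloff, J. A., Guntuboyina, A., and Jordan, M. I. (2020). Covariance estimation with nonnegative partial correlations. arXiv:2007.15252.

Tandon, R. and Ravikumar, P. (2013). On the difficulty of learning power law graphical models. *IEEE International Symposium on Information Theory*.

van der Hofstad, R. (2024). *Random Graphs and Complex Networks, Volume 2*. Cambridge University Press.

## A Auxiliary Results

Here $\sigma=1$ and the weights are deterministic. Constants may depend on the regularity constant and are uniform for $\phi$ in compact subsets of $(0,\infty)$. A graph with a real vector of pins $q\ge0$ has concentration matrix $K=I+\phi L+\phi\operatorname{diag}(q)$, covariance matrix $\Sigma$ and correlation matrix $R$.

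**Proposition 1.** (EFFECTIVE DEGREES) *For any graph and any pins, $\Sigma\preceq I$ and $0\le\Sigma_{ij}\le\Sigma_{ii}$. The row sums of $\Sigma$ are at most one, and its entries are nonincreasing in $q$. If $q=0$, then (1) holds.*

*Proof.* The matrix $K\succeq I$ is strictly diagonally dominant with nonpositive off-diagonal entries, so $\Sigma$ is nonnegative. Then $K\mathbf 1\ge\mathbf 1$ gives $\Sigma\mathbf 1\le\mathbf 1$, and $\partial\Sigma_{ij}/\partial q_k=-\phi\Sigma_{ik}\Sigma_{kj}\le0$. Next,

$$
X_i=\min_{v:\,v_i=1}\Big\{\sum_j(1+\phi q_j)v_j^2+\phi\sum_{\{j,k\}\in\mathcal E}(v_j-v_k)^2\Big\}, \tag{15}
$$

with unique minimizer $v_j=\Sigma_{ij}/\Sigma_{ii}$. Truncating $v$ at one cannot increase the objective, so $\Sigma_{ij}\le\Sigma_{ii}$. The choice $v=e_i$ gives the upper bound in (1). For the lower bound, each neighbor $j$ of $i$ contributes at least $v_j^2+\phi(1-v_j)^2\ge a$. □

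**Proposition 2.** (WEAK DEPENDENCE) *Let $w$ be regular, let $\mathcal V'$ be a fixed set with $w(\mathcal V')\ge7\ell/8$, and put $W=\operatorname{diag}(w_i)_{i\in\mathcal V'}$. With probability at least $1-Cn^{-10}$, the graph induced on $\mathcal V'$ is* good*, meaning that for every $q\ge0$,*

$$
\|R\|\le C\qquad\text{and}\qquad\|W^{1/2}\Sigma W^{1/2}\|\le C\log n .
$$

*In particular, $w_j\Sigma_{jj}\le C\log n$ and $\sum_{j,k}w_jw_k\Sigma_{jk}\le Cn\log n$.*

*Proof.* All graph quantities refer to the induced graph. For $U\subset\mathcal V'$, let $e(U)$ and $\partial(U)$ be the numbers of edges inside $U$ and leaving $U$. We first show that, with the stated probability,

$$
e(U)\le\partial(U)+C|U|\qquad\text{for all }U. \tag{16}
$$

Let $|U|=u\ge1$ and $s=1/(B'+1)$. Hölder's inequality gives $w(U)/\ell\le\varepsilon_u:=C(u/n)^s$. Choose $\delta_0>0$ so that $2\varepsilon_u\le\min\{1/4,(u/(en))^{s/2}\}$ for $u\le\delta_0n$. For such $u$, the variables $e(U)$ and $\partial(U)$ are independent sums of independent Bernoulli variables, with $\mathbb Ee(U)\le\varepsilon_uw(U)/2$ and $\mathbb E\partial(U)\ge3w(U)/4$. With $e^t=1/(2\varepsilon_u)\ge4$,

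$$
\log\mathbb Ee^{t(e(U)-\partial(U))}\le e^t\,\mathbb Ee(U)-(1-e^{-t})\,\mathbb E\partial(U)\le0 .
$$

Therefore

$$
\mathbb P\big(e(U)>\partial(U)+24u/s\big)\le(2\varepsilon_u)^{24u/s}\le(u/(en))^{12u}.
$$

There are at most $(en/u)^u$ sets of size $u$, so the union bound gives $Cn^{-11}$. For $u>\delta_0n$, (16) follows from $|\mathcal E|\le Cn$, which fails with probability at most $e^{-cn}$.

We now follow the proof of Cheeger's inequality (Chung, 1997). By (16), $\sum_{i\in U}D_i\le3\partial(U)+C|U|$. Apply this to the level sets of $(v_i^2)$ and integrate over the level:

$$
v^\top Dv\le3\sum_{\{i,j\}\in\mathcal E}|v_i^2-v_j^2|+C|v|^2\le3(v^\top Lv)^{1/2}(2v^\top Dv)^{1/2}+C|v|^2 .
$$

Hence $D\preceq C(I+L)$, and so $K\succeq c\operatorname{diag}(K)$ for every $q$. Since $1/K_{ii}\le\Sigma_{ii}$, we get

$$
\Sigma\preceq C\operatorname{diag}(K)^{-1}\preceq C\operatorname{diag}(\Sigma),
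$$

which bounds $\|R\|$. By Chernoff's bound, $w_i\le C(1+D_i)\log n$ for all $i$ with probability at least $1-n^{-10}$. This gives the second bound. □

**Proposition 3.** (VARIANCE BOUND) *For a fixed graph with pins and square-integrable $f_i$,*

$$
\operatorname{Var}\sum_if_i(Y_i)\le\|R\|\sum_i\operatorname{Var}f_i(Y_i).
$$

*Proof.* The inequality of Gebelein (1941), which holds for $T$ independent pairs by the same Hermite expansion, states that $|\operatorname{Cor}(f_i(Y_i),f_j(Y_j))|\le|R_{ij}|$. Since $R_{ij}\ge0$, summing over $i$ and $j$ proves the claim. □

**Proposition 4.** (EFFECTIVE DEGREES AND WEIGHTS) *Let $w$ be regular and $q=0$. There is $\kappa=\kappa(w,\phi)\in[a,\phi]$ such that, for every $\psi$ satisfying (4) with $m\ge2$ and every $x\ge1$,*

$$
\mathbb E\Big|\sum_i\psi(X_i/x)-\sum_i\psi(\kappa w_i/x)\Big|\le C\Big(x^{-1}M_{m-1}(x)+\sqrt{M_{m-1}(x)}+n^{-3}\Big).
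$$

*Proof.* Put $\varphi(s)=\phi/(1+\phi s)$, and define

$$
\kappa=\ell^{-1}\sum_jw_j\,\mathbb E\varphi(\Sigma_{jj})\in[a,\phi],\qquad\overline X_i=1+\kappa w_i .
$$

*The mean of $X_i$.* Let $\Sigma^i$ be the covariance matrix of the graph induced on $\mathcal V\setminus\{i\}$, without pins. The set $S$ of neighbors of $i$ is independent of $\Sigma^i$. Minimizing (15) first outside $S$ and then on $S$ gives

$$
X_i=1+\mathbf 1^\top(\phi^{-1}I+\Sigma^i_{SS})^{-1}\mathbf 1 .
$$

Write the matrix in parentheses as $H+E$, with diagonal part $H$ and off-diagonal part $E$. The matrix $E$ is nonnegative with row sums at most one. Both $H^{-1}$ and $(H+E)^{-1}$ have norm at most $\phi$. The identity

$$
(H+E)^{-1}=H^{-1}-H^{-1}EH^{-1}+H^{-1}E(H+E)^{-1}EH^{-1}
$$

therefore yields

$$
\Big|X_i-1-\sum_{j\in S}\varphi(\Sigma^i_{jj})\Big|\le C\,\mathbf 1^\top E\mathbf 1 .
$$

By Proposition 2, the expectation of the right side is at most $C(w_i/\ell)^2\,\mathbb E\sum_{j,k}w_jw_k\Sigma^i_{jk}\le Cw_i^2(\log n)/n$. The sum over $S$ has expectation $(w_i/\ell)\sum_{j\ne i}w_j\,\mathbb E\varphi(\Sigma^i_{jj})$.

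The difference between $\Sigma^i$ and the corresponding block of $\Sigma$ is positive semidefinite, is dominated by $\Sigma^i$, and has rank at most $D_i$. Hence

$$
\sum_{j\ne i}w_j|\Sigma^i_{jj}-\Sigma_{jj}|\le D_i\,\|W^{1/2}\Sigma^iW^{1/2}\|,
$$

and the right side has expectation at most $Cw_i\log n$. As $\varphi$ is bounded and Lipschitz, we conclude that

$$
|\mathbb EX_i-\overline X_i|\le Cw_i^2(\log n)/n\le C. \tag{17}
$$

*Variances.* For a function $\Phi$ of the network, the Efron-Stein inequality (Boucheron *et al.*, 2013) implies

$$
\operatorname{Var}\Phi\le\mathbb E\sum_{e\in\mathcal E}\big(\Phi(\mathcal N)-\Phi(\mathcal N-e)\big)^2 .
$$

We use it for functions bounded by $Cn$, so networks that are not good contribute at most $Cn^{-6}$.

Let a superscript $e$ denote deletion of the edge $e=\{j,k\}$, and put $z=e_j-e_k$. The Sherman-Morrison formula gives $\Sigma^e-\Sigma=\phi(1+\phi z^\top\Sigma^ez)\,\Sigma zz^\top\Sigma$, where $z^\top\Sigma^ez\le2$. Therefore

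$$
0\le\log(X_i/X_i^e)\le C\big(R_{ij}^2/X_j+R_{ik}^2/X_k\big)\le C'. \tag{18}
$$

Take first $\Phi=X_i$. We have $D_j\le X_j/a$ and $X_iR_{ij}^2/X_j=(\Sigma_{ij}/\Sigma_{ii})^2\le1$. By (18), the sum over edges is at most

$$
C\sum_jD_jX_i^2R_{ij}^4/X_j^2\le CX_i\sum_jR_{ij}^2\le C\|R\|^2X_i .
$$

Thus $\operatorname{Var}X_i\le C\overline X_i$.

Take next $\Phi=\sum_i\psi(X_i/x)$, and let $v_i=\omega(X_i/x)$. By (4) and (18), deleting $\{j,k\}$ changes $\Phi$ by at most $C((Rv)_j/X_j+(Rv)_k/X_k)$. So the sum over edges is at most $C|Rv|^2\le C\|R\|^2|v|^2$.

Put $t_i=X_i/\overline X_i$. By (1) and Chernoff's bound, $t_i\in[c,C]$ except with probability $Ce^{-c\overline X_i}$, and every moment of $\max\{t_i,1/t_i\}$ is bounded. Also $\omega(tu)\le\max\{t,1/t\}^m\omega(u)$. Hence $\mathbb E|v|^2\le CM_{m-1}(x)$, and

$$
\operatorname{Var}\Phi\le CM_{m-1}(x)+Cn^{-6}. \tag{19}
$$

*Bias.* Let $u=\overline X_i/x$. Taylor's formula and (4) give

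$$
|\psi(t_iu)-\psi(u)-u\psi'(u)(t_i-1)|\le C\omega(u)(t_i-1)^2\max\{t_i,1/t_i\}^{m+2}.
$$

By (17) and the bound on $\operatorname{Var}X_i$, both $|\mathbb Et_i-1|$ and $\mathbb E(t_i-1)^2$ are at most $C/\overline X_i$. The event $t_i\notin[c,C]$ is handled by the Cauchy-Schwarz inequality. Hence

$$
|\mathbb E\psi(X_i/x)-\psi(u)|\le C\omega(u)/\overline X_i\le Cx^{-1}\min\{1,u\}^{m-1}.
$$

By (4), the last expression also bounds $|\psi(u)-\psi(\kappa w_i/x)|$. Summing over $i$ and using (19) completes the proof. □

**Proposition 5.** (EDGES CANNOT BE RECOVERED) *Let $w$ be regular. Any set $\widehat{\mathcal E}$ of at most $Bn$ pairs, computed from the data and $(w,\phi)$, satisfies $\mathbb E|\widehat{\mathcal E}\cap\mathcal E|\le CnT/\log n$.*

*Proof.* The mutual information between $\mathcal N$ and the data is at most the expected Kullback-Leibler divergence from the standard Gaussian law. This equals

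$$
\tfrac T2\,\mathbb E(\operatorname{tr}\Sigma-n+\log\det K)\le\tfrac T2\,\phi\,\mathbb E\operatorname{tr}L\le CnT .
$$

Let $t=(1-2\alpha)\log n$. For a fixed set $\mathcal E_0$ of at most $Bn$ pairs,

$$
\log\mathbb Ee^{t|\mathcal E_0\cap\mathcal E|}\le e^tBn\max p_{ij}\le Cn .
$$

The variational formula for relative entropy, applied to the joint law of the network and the data against the product of their marginals, gives $t\,\mathbb E|\widehat{\mathcal E}\cap\mathcal E|\le CnT+Cn$. □
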